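\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bet}{\mathrm{bet}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Price of Betting in Off-policy Confidence Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sequences for off-policy evaluation are built by betting, aided by a
reward predictor fitted to past data. We determine how much this recipe can
lose on iid contextual bandit data. For $d$-bit rewards and target width
$\epsilon$, let $\Gamma=\min\{\sqrt{d/\epsilon},1/\epsilon\}$. We construct a
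class of environments on which every betting strategy needs $\Omega(\Gamma)$
times as many samples as a simple confidence sequence that is valid in all iid
environments. We also prove a matching converse. If any confidence sequence
reaches width $\epsilon$ on a class, then a betting strategy reaches width
$4\epsilon$ with $O(\Gamma)$ times as many samples. The converse has no
logarithmic factors and does not depend on the importance weights or on the
numbers of contexts and actions.
\end{abstract}

\section{Introduction}

Off-Policy Evaluation (OPE) uses the logs of a policy $h$ to assess another
policy $\pi$. Since logs keep growing, one would like a Confidence Sequence
(CS) for the value of $\pi$, which may be inspected at any time.
Karampatziakis, Mineiro and Ramdas~\cite{kmr} obtained such sequences by
letting a skeptic bet against each candidate value. Their data are iid, and
their skeptic may use any bets and any reward predictor that depend only on the
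past.

Later work has improved the bets and the use of
predictors~\cite{wwrkm,ryu}. There is also evidence that nothing lies beyond
betting. For a bounded mean it is nearly optimal among all
methods~\cite{shekhar}. For certifying policy improvement on a fixed finite
instance it is first-order optimal as the error probability tends to
zero~\cite{wang}. Neither result addresses the regime in which the reward
function is too large to have been learned. We show that in this regime betting
can lose a polynomial factor, and we find the worst case up to constants.

To state the results we need some notation. A \emph{design} consists of finite
sets of contexts and actions, known policies $\pi\ll h$, and a finite reward
set $\cR$ with $\{0,1\}\subseteq\cR\subset[0,1]$. It has \emph{$d$-bit rewards}
if $|\cR|\le2^d$. An \emph{environment} $P=(D,R)$ generates iid observations
$z=(x,a,r)$ with $x\sim D$, $a\sim h(\cdot;x)$ and $r\sim R(x,a)$. We identify
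$P$ with the law of $z$. With $w=\pi(a;x)/h(a;x)$, the value of $\pi$ is
$V_P=\E_P[wr]$. Our contributions are the following.
\begin{itemize}
\item For binary rewards and weights in $\{0,W\}$, we give a class on which
betting needs $\Omega(W/\epsilon^2)$ samples to reach width $\epsilon$, while
$O(W/\epsilon^{3/2})$ samples suffice for a CS that is valid in every
environment. With high-precision rewards, $O(W/\epsilon)$ suffice.
\item The lower bound covers all test supermartingales, whatever their bets,
predictors or computational cost. Averaging wealth over $m$ orderings of the
data weakens it by a factor of only $O(\ln m)$.
\item No class has a larger gap. The reason is that a narrow valid interval
forces the rewards to be learnable from $O(\Gamma)$ times as many samples.
\item The gap persists with two actions and a deterministic $\pi$, and it
delays gated deployment.
\end{itemize}

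\section{Background: Betting with a Reward Predictor}

Given a predictor $q(x,a)\in[0,1]$, the doubly robust score~\cite{dudik} is
\[
Y=w\,(r-q(x,a))+\sum_{a'}\pi(a';x)q(x,a'),
\]
and $\E_P[Y]=V_P$ for every $q$. The skeptic of~\cite{kmr} has wealth
\begin{equation}
\label{eq:kmr}
K_t(v)=\prod_{i=1}^t\bigl(1+\lambda_{1,i}(w_i-1)+\lambda_{2,i}(Y_i-v)\bigr),
\end{equation}
where the bets and the predictor for round $i$ are chosen before that round and
keep every factor nonnegative. This is a martingale whenever $V_P=v$. By
Ville's inequality it then exceeds $1/\alpha$ with probability at most
$\alpha$, so discarding each $v$ whose wealth exceeds $1/\alpha$ gives a CS.

The variance of $Y$ governs the width of this CS, and making it small requires
predicting individual rewards. We ask whether a valid procedure can locate the
average reward without being able to predict its terms.

\section{The Price of Betting}

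We fix $\alpha=0.05$ throughout and write $|C|$ for the diameter of a set $C$.
Procedures may use a random seed that is independent of the data.

\begin{definition}
A \emph{CS} is a sequence of sets $C_t$, each computed from the first $t$
observations, such that $\Pr_P(\exists t:V_P\notin C_t)\le\alpha$ for every
environment $P$.

A \emph{betting strategy} assigns to each $v\in[0,1]$ a nonnegative process
$K_t(v)$ with $K_0(v)=1$. For each value of the seed, this process must be a
supermartingale in the filtration of the observations under every $P$ with
$V_P=v$. The associated \emph{betting CS} is
$C_t=\{v:\max_{i\le t}K_i(v)\le1/\alpha\}$.
\end{definition}

The definition includes \eqref{eq:kmr} and all its mixtures and hedges. Lower
bounds on width also apply to procedures such as MOPE~\cite{kmr}, which report
a superset of a betting CS.

Validity is always required in all environments, but speed can be measured on a
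smaller class.

\begin{definition}
For a nonempty class $\cP$ of environments, $T(\cP,\epsilon)$ is the least
$t\ge1$ for which some CS has $\Pr_P(|C_t|\le\epsilon)\ge0.95$ for all
$P\in\cP$. Restricting to betting CSs defines $T^{\bet}(\cP,\epsilon)$.
\end{definition}

Both procedures may be tailored to $\cP$ and $\epsilon$. In particular the
skeptic knows her horizon, so the comparison does not charge her for time
uniformity.

\begin{theorem}
\label{thm:main}
Let $d\ge1$ be an integer, let $0<\epsilon\le10^{-4}$, and put
$\Gamma=\min\{\sqrt{d/\epsilon},1/\epsilon\}$. The following hold with
universal constants $c_1,c_2>0$.
\begin{enumerate}
\item[(a)] For every integer $W\ge1$ there are a design with $d$-bit rewards
and weights in $\{0,W\}$, and a class $\cP$, such that
\[
T^{\bet}(\cP,4\epsilon)\ge c_1\frac{W}{\epsilon^2}
\qquad\text{and}\qquad
T(\cP,\epsilon)\le c_2\frac{W}{\Gamma\epsilon^2}.
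\]
\item[(b)] For every design with $d$-bit rewards and every class $\cP$,
\[
T^{\bet}(\cP,4\epsilon)\le c_2\,\Gamma\,T(\cP,\epsilon).
\]
\end{enumerate}
Hence the supremum of $T^{\bet}(\cP,4\epsilon)/T(\cP,\epsilon)$ over designs
with $d$-bit rewards and over classes is $\Theta(\Gamma)$.
\end{theorem}

The price is thus $\Theta(\epsilon^{-1/2})$ for binary rewards, and it rises
to $\Theta(1/\epsilon)$ once $d\ge1/\epsilon$. The next two sections develop
the two parts. Proofs are collected in the appendix, and we have not optimized
constants.

\section{Main Construction: Checking without Learning}
\label{sec:construction}

\subsection{Paired actions}

Suppose that $\pi$ is uniform on $S$ pairs of actions, and that in each pair
one unknown action pays $1$ and the other pays $0$. After $k\ll S$ rewards have
been observed, a typical new reward is still a fair coin, so a skeptic gets
width about $k^{-1/2}$. Yet about $k^2/S$ pairs have been seen in full. If all
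of them are balanced, then all but a fraction of about $S/k^2$ of the pairs
must be balanced, and the value is that close to $1/2$. With
$S=\epsilon^{-2}$, this reasoning reaches width $\epsilon$ at
$k\approx\epsilon^{-3/2}$.

\subsection{Using more bits}

With $d$ bits we can replace pairs by groups in which any two observations can
be checked against each other, although about $d$ are needed for prediction.

Fix integers $d\ge1$, $S\ge2$ and $W\ge1$. There is one context. The actions
are a default action $\bot$ and the elements $(j,y,\sigma)$ of
$\cB=\{1,\dots,S\}\times\F_2^d\times\F_2$. We call $j$ the \emph{group}. The
policy $\pi$ is uniform on $\cB$, while $h$ follows $\pi$ with probability
$1/W$ and otherwise plays $\bot$. The reward set is the image of the injective
map
\[
\rho:\F_2^d\to[0,1],\qquad
\rho(s)=\frac{\sum_{l=1}^d3^{-l}s_l}{\sum_{l=1}^d3^{-l}}.
\]
If $\mathbf1$ is the all-ones vector, then $\rho(s+\mathbf1)=1-\rho(s)$. Also
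$\rho(s)\ge2/3$ when $s_1=1$, and $\rho(s)\le1/3$ when $s_1=0$.

For a tuple $M=(M_1,\dots,M_S)$ of \emph{symmetric} $d\times d$ matrices over
$\F_2$, let $P_M$ be the environment in which $\bot$ pays $0$ and
$(j,y,\sigma)$ pays
\begin{equation}
\label{eq:reward}
\rho(M_jy+\sigma\mathbf1).
\end{equation}
Our class consists of all the $P_M$. Each of them has value $1/2$.

\subsection{A CS that looks for conflicts}

In any environment, an observation with action $(j,y,\sigma)$ and reward $r$
can be decoded as $s=\rho^{-1}(r)+\sigma\mathbf1$. Two observations $(y,s)$ and
$(y',s')$ from the same group \emph{conflict} if $y^\top s'\ne y'^\top s$. By
symmetry of the matrices, this never happens under $P_M$. Conversely, an
environment with few conflicts has value close to $1/2$.

\begin{lemma}
\label{lem:sound}
In an arbitrary environment $P$, let $\phi_j$ be the probability that two
independent observations from group $j$ conflict, and let
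$\bar\phi=S^{-1}\sum_j\phi_j$. Then $|V_P-1/2|\le2\bar\phi$.
\end{lemma}

\begin{theorem}
\label{thm:check}
Let
\[
\delta_t=132\,\frac Wt\max\Bigl\{1,\frac{WS}{t}\Bigr\}.
\]
Put $C_t=[\frac12-\delta_t,\frac12+\delta_t]$ if no two of the first $t$
observations conflict, and $C_t=[0,1]$ otherwise. Then $(C_t)$ is a CS. Under
every $P_M$ it has $|C_t|\le2\delta_t$ for all $t$.
\end{theorem}

\subsection{Why no bet succeeds}

A betting strategy remains valid if the environment changes from round to round
while keeping its value. An adversary can therefore bias the rewards that are
not yet determined by the past, and report the other rewards consistently. This
moves the value without creating a conflict. An iid environment cannot do the
same, because it must fix its rewards before seeing which actions are sampled.

We state the resulting bound so that it also covers the proposal
in~\cite{kmr} of averaging wealth over permutations of a batch.

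\begin{theorem}
\label{thm:lower}
Let $m\ge1$ and $\beta=2\ln(20m)$. Suppose that
\[
W\beta\le t\le\frac{WSd}{20},\qquad
0<\Delta\le\frac1{300}\sqrt{\frac{W}{\beta t}}.
\]
For any betting strategy, let $\bar K(v)$ be the average of $K_t(v)$ over $m$
orderings of the first $t$ observations, chosen independently of the data. If
$M$ is uniformly random and the data come from $P_M$, then with probability at
least $0.7$ the set $\{v:\bar K(v)\le1/\alpha\}$ contains both $\frac12$ and
$\frac12-\Delta$.
\end{theorem}

A betting CS is the case $m=1$, with each wealth process stopped when it first
exceeds $1/\alpha$. Taking $S=2$ shows how long the gap can last. Throughout
$6W\le t\le Wd/10$, every betting CS has worst-case width
$\Omega(\sqrt{W/t})$, whereas Theorem~\ref{thm:check} gives $O(W/t)$.

\section{A Matching Betting Strategy}
\label{sec:converse}

Now take any design with $d$-bit rewards and any class $\cP$. Set
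\[
k=T(\cP,\epsilon),\quad \omega=4k\epsilon,\quad \bar w=w\,\I[w\le\omega],\quad
N=\lceil k\Gamma\rceil,\quad L=10^8k\Gamma\epsilon^2.
\]
All we know about $\cP$ is that some valid interval is narrow on it after $k$
samples. From this we derive what a skeptic needs.

\subsection{Large weights and contexts}

Two-point arguments show that large weights can be dropped and that the
contexts contribute little variance.

\begin{lemma}
\label{lem:twopoint}
We have $k\epsilon\ge1/4$. For every $P\in\cP$ we have
$\E_P[w-\bar w]\le3\epsilon$, and both $\E_P[\bar wr\mid x]$ and
$\E_P[\bar w(1-r)\mid x]$ have variance at most $40k\epsilon^2$.
\end{lemma}

\subsection{From an interval to a predictor}

\begin{theorem}
\label{thm:learn}
There is a randomized rule that maps $N$ observations to a predictor $q$ with
values in $[0,1]$ such that, for every $P\in\cP$, with probability at least
$1/4$,
\[
\E_P\bigl[\bar w^2(r-q(x,a))^2\bigr]\le4L.
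\]
\end{theorem}

Here is the idea. By the minimax theorem we may draw $P$ from a prior. We then
perturb $P$ by occasionally replacing a reward with a larger (or smaller) one
drawn from the Bayesian predictive distribution. If prediction is poor, this
moves the value by more than $2\epsilon$, so the interval must notice it.
However, a reward carries at most $d$ bits. There is consequently a training
size after which $2k$ more samples barely change the predictive distribution,
and at that size the perturbation is undetectable.

\subsection{Placing the bets}
\label{sec:bets}

The skeptic sits out the first $20N$ rounds and uses them to run
Theorem~\ref{thm:learn} twenty times independently. For each resulting $q$ she
forms
\[
Y^q=\bar w\,(r-q(x,a))+\sum_{a'}h(a';x)\,\bar w(x,a')\,q(x,a').
\]
She defines $\tilde Y^q$ in the same way from $1-r$ and $1-q$. With
$\lambda=\epsilon/(40L)$, her wealth $K_t(v)$ is the average of the forty
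products
\begin{equation}
\label{eq:products}
\prod_{20N<i\le t}\bigl(1+\lambda(Y_i^q-v)\bigr),\qquad
\prod_{20N<i\le t}\bigl(1+\lambda(\tilde Y_i^q-(1-v))\bigr).
\end{equation}
This strategy attains Theorem~\ref{thm:main}(b). If no weight exceeds $\omega$,
it is an average of hedged processes from~\cite{kmr} with $\lambda_1=0$, and it
reaches width $\epsilon$ in place of $4\epsilon$.

\section{Extensions}

\subsection{Two actions}

The construction above has many actions and a randomized $\pi$. Neither is
necessary. We can move $\cB$ into the context, provided that the CS also checks
the unknown context distribution.

\begin{theorem}
\label{thm:two}
For each $d$ and $\epsilon$, Theorem~\ref{thm:main}(a) holds for all
sufficiently large $W$ with two actions and a deterministic $\pi$.
\end{theorem}

\subsection{Gated deployment}

A \emph{gate} is a stopping rule that deploys $\pi$ with probability at most
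$\alpha$ in every environment where $\pi$ is no better than $h$. A
\emph{betting gate}, as in~\cite{kmr}, deploys only after a wealth process has
exceeded $1/\alpha$. That process starts at $1$ and is a nonnegative
supermartingale whenever the two policies have equal value.

\begin{theorem}
\label{thm:gate}
For $d$ and $\epsilon$ as in Theorem~\ref{thm:main} and every integer $W\ge2$,
there is a class with $d$-bit rewards and weights in $\{0,W\}$ on which $\pi$
beats $h$ by at least $\epsilon/2$ and the following hold. Some gate deploys
within $O((1+W/\Gamma)/\epsilon^2)$ rounds with probability at least $0.95$ on
every member. Every betting gate has, on some member, probability at least
$3/4$ of not deploying within $c_1W/\epsilon^2$ rounds.
\end{theorem}

\section{Related Work}

The betting CSs of~\cite{kmr} extend those of Waudby-Smith and
Ramdas~\cite{wsr}. Subsequent off-policy constructions use truncated doubly
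robust scores~\cite{wwrkm} or universal portfolios~\cite{ryu}. Their wealth
processes fall under Theorem~\ref{thm:lower}.

The closest optimality results are the following. Shekhar and
Ramdas~\cite{shekhar} compare betting with all iid-valid methods for a bounded
mean, where there is no reward function to learn. Wang~\cite{wang} shows that a
plug-in bettor attains the optimal expected certification time on a fixed
finite instance, to first order as $\alpha\to0$. Theorem~\ref{thm:gate} shows
that optimality at a fixed $\alpha$, uniformly over a class, can fail by a
polynomial factor. Clerico~\cite{clerico} proves that coin betting is a
complete class for testing a conditional mean, and that this fails under the
iid hypothesis. We know of no earlier sample complexity separation, or
converse, of the kind in Theorem~\ref{thm:main}.

That test supermartingales stay valid when the null distribution is switched
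over time is the fork-convexity principle of Ramdas, Ruf, Larsson and
Koolen~\cite{fork}. They use it to show that such processes cannot test
exchangeability. In our problem betting is consistent, and the question is its
speed. The same authors show that admissible procedures rely on
martingales~\cite{admissible}. This agrees with our results, since they allow a
different martingale for each environment.

Several ingredients are borrowed. The distinction between testing and learning
is central to property testing~\cite{ggr}. Lee and Barber~\cite{lee} use
repeated covariates for distribution-free inference on conditional means.
Sharing a secret through a symmetric matrix goes back to Blom~\cite{blom}, and
the pairwise check is standard in verifiable secret sharing~\cite{cdm}.
Choosing a conditioning size by telescoping entropies is familiar from
correlation rounding~\cite{rt} and de Finetti theorems~\cite{bh}.
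Lemma~\ref{lem:twopoint} follows the usual two-point method for confidence
intervals~\cite{low}.

\section{Conclusions}

On iid contextual bandit data, leaving the betting framework can save a factor
of order $\min\{\sqrt{d/\epsilon},1/\epsilon\}$ in samples. It cannot save more,
up to a constant factor in width. The saving comes from verifying structure in
the rewards before they can be predicted, and it gives up the validity under
changing environments that betting provides automatically.

Our examples are noiseless and highly structured, and we do not claim that
typical logs show this gap. The predictor in the converse comes from a minimax
argument and need not be efficiently computable. It would be interesting to
find natural reward classes with a large gap, and a general algorithm that
exploits it.

\appendix
\section{Proofs}

\subsection{Main Lemma}

The converse rests on approximating the effect of a Markov generator by a
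bounded, centered score. Distributions are row vectors, and $p\zeta$ denotes
the pointwise product of $p$ with a function $\zeta$.

\begin{lemma}
\label{lem:flux}
Let $p,\tilde p$ be distributions on $\cR$, let $c\ge0$, and let
$0\le e(r,r')\le|r-r'|$. Let $Q$ generate the continuous-time Markov chain that
jumps from $r$ to $r'$ at rate $c\,e(r,r')p(r')$. There is a function $\zeta$
with
\[
\sum_r\tilde p(r)\zeta(r)=0,\qquad
|\zeta(r)|\le2c\sum_{r'}p(r')|r-r'|,
\]
such that every distribution $p^*$ satisfies
\[
\|p^*Q-p^*\zeta\|_1\le4c\|p^*-\tilde p\|_1+8c\,\KL(\tilde p\|p).
\]
\end{lemma}

\begin{proof}
Under $\tilde p$ the flow from $r$ to $r'$ is $c\,e(r,r')\tilde p(r)p(r')$.
Truncate it to
\[
J(r,r')=c\,e(r,r')\min\{\tilde p(r)p(r'),\,2\tilde p(r')p(r)\}.
\]
Define $\zeta$ by $\tilde p(r)\zeta(r)=\sum_{r'}(J(r',r)-J(r,r'))$, with
$\zeta(r)=0$ when $\tilde p(r)=0$. Both $J(r',r)$ and $J(r,r')$ lie between $0$
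and $2c|r-r'|\tilde p(r)p(r')$. So the definition is consistent and $\zeta$ has
the first two properties.

For $y,y'\ge0$ we have $(y-2y')_+\le2(\sqrt y-\sqrt{y'})^2$, because the right
side minus $y-2y'$ equals $(\sqrt y-2\sqrt{y'})^2$. With
$\varrho=\sum_r\sqrt{p(r)\tilde p(r)}$ this gives
\[
\|\tilde pQ-\tilde p\zeta\|_1
\le2c\sum_{r,r'}\bigl(\tilde p(r)p(r')-2\tilde p(r')p(r)\bigr)_+
\le8c(1-\varrho^2).
\]
Moreover $1-\varrho^2\le-2\ln\varrho\le\KL(\tilde p\|p)$ by Jensen's
inequality. Finally, all total jump rates are at most $c$ and $|\zeta|\le2c$.
Hence $(p^*-\tilde p)Q$ and $(p^*-\tilde p)\zeta$ each have norm at most
$2c\|p^*-\tilde p\|_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

\begin{proof}
Fix $j$ and draw $y$ uniformly. Let $s^0$ and $s^1$ be decoded from independent
rewards of the actions $(j,y,0)$ and $(j,y,1)$. The mean reward in group $j$ is
$V_j=\frac12\E[\rho(s^0)+1-\rho(s^1)]$, so
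$|V_j-\frac12|\le\frac12\Pr(s^0\ne s^1)$.

Let $(y',s')$ be an independent observation from group $j$. Since $y'$ is
uniform, given $s^0\ne s^1$ we have $y'^\top s^0\ne y'^\top s^1$ with
probability $1/2$. In that case $(y',s')$ conflicts with $(y,s^0)$ or with
$(y,s^1)$. These two conflict probabilities average to $\phi_j$, so
$\frac12\Pr(s^0\ne s^1)\le2\phi_j$. Now average over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:check}}

\begin{proof}
Fix any environment and $t\ge2$. Put $\ell=\min\{t,WS\}\ge2$ and $p=1/(WS)$. In
a window of $\ell$ rounds let $n_j$ count the observations from group $j$.
Multinomial counts are negatively associated, which implies
$\E\prod_jf_j(n_j)\le\prod_j\E f_j(n_j)$ for nonnegative nonincreasing
$f_j$~\cite{jdp}. Comparing only the first two observations of each group, the
window is free of conflicts with probability at most
\[
\E\prod_j\bigl(1-\phi_j\I[n_j\ge2]\bigr)
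\le\exp\bigl(-S\bar\phi\Pr(n_1\ge2)\bigr).
\]
Here $\Pr(n_1\ge2)\ge\binom\ell2p^2(1-p)^{\ell-2}\ge\ell^2p^2/(4e)$. The first
$t$ rounds contain at least $t/(2\ell)$ disjoint windows. Since
$\delta_t=132W^2S/(t\ell)$,
\begin{equation}
\label{eq:noconflict}
\Pr(\text{no conflict by time }t)
\le\exp\Bigl(-\frac{\bar\phi\,t\ell}{8eW^2S}\Bigr)
\le\exp\Bigl(-\frac{3|V_P-1/2|}{\delta_t}\Bigr),
\end{equation}
where the last step uses Lemma~\ref{lem:sound} and $132/(16e)>3$.

If $V_P=1/2$ the sequence never errs. Otherwise let $t^*$ be the first time
with $\delta_{t^*}<|V_P-1/2|$, and note that $t^*\ge2$. An error at any time
requires that there be no conflict by time $t^*$. This has probability at most
$e^{-3}<\alpha$. The width claim holds because $P_M$ produces no conflicts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $v=\frac12-\Delta$, and condition on the seed and the orderings. For every
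history $z_{1:i}$ and every environment $P'$ of value $v$,
\begin{equation}
\label{eq:onestep}
\E_{z\sim P'}\bigl[K_{i+1}(v;z_{1:i},z)\bigr]\le K_i(v;z_{1:i}).
\end{equation}
If $P'$ has full support, this is the supermartingale property. In general, mix
$P'$ with a full-support environment of value $v$ and take a limit.

\emph{Most rewards remain unpredictable.}
Given a history, let $U_j$ be the span of the vectors $y$ observed in group
$j$, and let $e_1$ be the first basis vector. Call the history \emph{good} if
$e_1\in U_j$ for at most $S/2$ groups. Prefixes and reorderings of a good
history are good.

By symmetry among nonzero vectors, the span of $n\le d$ uniform vectors
contains $e_1$ with probability at most $(2^n-1)/(2^d-1)\le n/d$. The bound
$n/d$ is trivial for $n>d$. Thus at time $t$ we have
$\Pr(e_1\in U_j)\le t/(WSd)\le1/20$. By Markov's inequality, $z_{1:t}$ is good
with probability at least $0.9$.

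Fix a good history of positive probability. The conditional law $\bar P$ of the
next observation is an average of the $P_M$, so it is an environment of value
$1/2$. Let $q(a)$ be its mean reward and let
$\nu=\E_{a\sim\pi}\Var_{\bar P}(r\mid a)$.

Suppose that $e_1\notin U_j$ and $y\notin U_j$. Their images in $\F_2^d/U_j$
are nonzero, hence equal or linearly independent. So some $f$ orthogonal to
$U_j$ has $f^\top e_1=f^\top y=1$. Adding $ff^\top$ to $M_j$ preserves symmetry
and the history, and it flips the first coordinate of $M_jy$. The reward of
$(j,y,\sigma)$ is therefore equally likely to be at most $1/3$ or at least
$2/3$, and its variance is at least $1/36$. This applies to at least half of
the groups, and within each of them to at least half of the vectors $y$. Hence
$\nu\ge1/144$.

\emph{Moving the value.}
After a good history define
\[
\xi(z)=-\frac\Delta\nu\,(r-q(a))\,\I[a\ne\bot],
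\]
and after any other history put $\xi=0$. Then $\E_{\bar P}[\xi\mid a]=0$ and
\[
|\xi|\le144\Delta\le\frac1{2\beta},\qquad
\E_{\bar P}[\xi^2]\le\frac{144\Delta^2}{W}\le\frac{0.0016}{\beta t}.
\]
After a good history, $(1+\xi)\bar P$ is an environment with value
$\frac12+\E_{\bar P}[wr\xi]=v$. Let $\Lambda_i$ be the product of the factors
$1+\xi$ over the first $i$ rounds. By \eqref{eq:onestep}, the process
$K_i(v)\Lambda_i\I[z_{1:i}\text{ good}]$ is a supermartingale under the law of
the data. Therefore
\begin{equation}
\label{eq:change}
\E\bigl[K_t(v)\,\Lambda_t\,\I[z_{1:t}\text{ good}]\bigr]\le1.
\end{equation}

On $|x|\le1/(2\beta)$ the second derivative of $(1+x)^{-\beta}$ is at most
$16\beta^2$, so $(1+x)^{-\beta}\le1-\beta x+8\beta^2x^2$ there. Taking
conditional expectations round by round gives
$\E[\Lambda_t^{-\beta}]\le e^{0.013\beta}$. Thus
\[
\Pr(\Lambda_t<1/2)\le2^{-\beta}e^{0.013\beta}\le e^{-\beta/2}=\frac1{20m}.
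\]

\emph{Averaging over orderings.}
The data are exchangeable, so these bounds hold for each ordering. Let
$\mathcal E$ be the event that the data are good and that $\Lambda_t\ge1/2$ in
all $m$ orderings. Then $\Pr(\mathcal E)\ge0.85$, and \eqref{eq:change} gives
$\E[\bar K(v)\I[\mathcal E]]\le2$. Consequently
\begin{equation}
\label{eq:quarter}
\Pr(\bar K(v)>20)\le0.15+0.1=0.25.
\end{equation}
Since every $P_M$ has value $1/2$, we also have $\E[\bar K(1/2)]\le1$, and so
$\Pr(\bar K(1/2)>20)\le0.05$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:twopoint}}

Here and in the next proof, $I$ denotes the set $C_k$ of a CS that attains
$k=T(\cP,\epsilon)$.

\begin{proof}
Let $P\in\cP$, and let $P'$ be any environment with $|V_{P'}-V_P|>\epsilon$.
The event $\{V_P\in I,\ |I|\le\epsilon\}$ has probability at least $0.9$ under
$P$ and at most $0.05$ under $P'$. Hence
\begin{equation}
\label{eq:tv}
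\mathrm{TV}(P^{\otimes k},P'^{\otimes k})\ge0.85.
\end{equation}

Let $F$ be a set of pairs $(x,a)$ with $\mu=\E_P[w\I[F]]\ge3\epsilon$. On $F$,
overwrite the reward with $0$ with probability $3\epsilon/\mu$. Doing the same
with $1$ gives an environment whose value is larger by $3\epsilon$. So
\eqref{eq:tv} applies to one of the two, and $0.85\le3k\epsilon P(F)/\mu$.
Taking $F$ to be all pairs gives $k\epsilon\ge1/4$. For $F=\{w>\omega\}$ we
have $P(F)\le\mu/\omega$, which would give $0.85\le0.75$. Thus
$\E_P[w-\bar w]<3\epsilon$.

Let $f(x)=\E_P[wr\mid x]\in[0,1]$ have variance $\tau$. If $\tau\ge2\epsilon$,
multiply $D(x)$ by $1+2\epsilon(f(x)-V_P)/\tau$. This raises the value by
$2\epsilon$, and the resulting $P'$ has
$\KL(P'\|P)\le\chi^2(P'\|P)=4\epsilon^2/\tau$. Pinsker's inequality and
\eqref{eq:tv} give $\tau\le3k\epsilon^2$. If instead $\tau<2\epsilon$, then
$\tau\le8k\epsilon^2$.

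The difference $f(x)-\E_P[\bar wr\mid x]$ lies in $[0,1]$ and has mean at most
$3\epsilon\le12k\epsilon^2$. So $\E_P[\bar wr\mid x]$ has variance at most
$2(8+12)k\epsilon^2$. The same argument applies to $1-r$, since
$\E_P[w(1-r)\mid x]=1-f(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
If $\Gamma=1/\epsilon$, then $\E_P[\bar w^2]\le\omega\le L$ and every predictor
works. So assume $\Gamma=\sqrt{d/\epsilon}\le1/\epsilon$. Put
$b=\lceil k/\Gamma\rceil$. Since $k/\Gamma\ge k\epsilon\ge1/4$ and
$\Gamma\ge1$, we have $k/\Gamma\le b\le\min\{5k/\Gamma,k\}$.

Until the last step, $P$ is drawn from a finitely supported prior on $\cP$ and
the observations are iid given $P$. Write $u=(x,a)$, so that $z=(u,r)$.

\emph{Step 1: choosing the training size.}
Let $p_n(\cdot\mid u)$ be the conditional law of the reward of an observation,
given its $u$ and $n$ other observations. Let
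$H_n=\E[-\bar w(u)\ln p_n(r\mid u)]$. Since $\E[\bar w]\le1$ and
$|\cR|\le2^d$, we have $0\le H_n\le d$. If $p$ and $p'$ are such laws for
nested sets of $n\le n'$ other observations, exchangeability gives
\begin{equation}
\label{eq:entropy}
\E[\bar w\,\KL(p'\|p)]=H_n-H_{n'}.
\end{equation}
In particular $H_n$ is nonincreasing. Define
\[
\eta_1=H_n-H_{n+2k},\qquad \eta_2=H_{n+2k-b}-H_{n+2k}.
\]
By telescoping, the sum of $\eta_1/(2k)+\eta_2/b$ over $0\le n<N$ is at most
$2d$. We may therefore fix $n<N$ with
\begin{equation}
\label{eq:eta}
\eta_1\le\frac{4kd}{N}\le4\sqrt{d\epsilon},\qquad
\eta_2\le\frac{2bd}{N}\le10\epsilon.
\end{equation}

Take a training sample $G$ of size $n$, a calibration sample $G'$ of size $k$,
and a test sample $Z=(z_1,\dots,z_k)$. From now on $p(\cdot\mid u)$ is the
conditional law of a new reward given $u$ and $G$ alone. Put
\[
g(u,r)=\bar w(u)^2\sum_{r'}p(r'\mid u)(r-r')^2,\qquad \gamma=\E_{z\sim P}[g(z)].
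\]
Note that $\gamma$ is a function of $(P,G)$. Our goal is to show that
$\Pr(\gamma\le L)\ge1/4$.

\emph{Step 2: two perturbed environments.}
Define
\[
\hat\gamma=L+\frac1k\sum_{z\in G'}g(z),\qquad
\theta=\frac{100\epsilon}{\hat\gamma},\qquad
\theta_0=\frac{100\epsilon}{L}\ge\theta.
\]
We have $g\le\omega^2\le kL$. With one further observation $z_*$, symmetry gives
\[
\E\Bigl[\frac\gamma{\hat\gamma}\Bigr]
=\E\Bigl[\frac{k\,g(z_*)}{kL+\sum_{z\in G'}g(z)}\Bigr]
\le\E\Bigl[\frac{k\,g(z_*)}{g(z_*)+\sum_{z\in G'}g(z)}\Bigr]\le1,
\]
where $0/0=0$. Since $\hat\gamma\ge L$, it follows that
\begin{equation}
\label{eq:theta}
\E[\theta^2\gamma]\le\theta_0^2L.
\end{equation}

For each sign $\pm$, consider the chain on $\cR$ that jumps from $r$ to $r'$ at
rate
\[
\bar w(u)\,(\pm(r'-r))_+\,p(r'\mid u).
\]
Let $P^\pm$ be the environment obtained by drawing $(u,r)$ from $P$ and running
this chain from $r$ for time $\theta$. The total jump rate is at most $\omega$,
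and $\theta\omega\le1$. So the probability that the first jump occurs by time
$\theta$ and leads to $r'$ is at least $\theta/2$ times its rate. Later jumps
move in the same direction, and $w\ge\bar w$. Hence
\[
|V_{P^\pm}-V_P|\ge\frac\theta2\,
\E_P\Bigl[\bar w^2\sum_{r'}p(r'\mid u)(\pm(r'-r))_+^2\Bigr].
\]
The two expectations on the right add up to $\gamma$, so
\begin{equation}
\label{eq:shift}
\max_\pm|V_{P^\pm}-V_P|\ge\theta\gamma/4.
\end{equation}

\emph{Step 3: the perturbations are undetectable.}
Fix a sign. Let $Z^\pm$ be obtained by running the chain independently on each
observation of $Z$. Given $(P,G,G')$, it is an iid sample from $P^\pm$. We claim
that
\begin{equation}
\label{eq:close}
\mathrm{TV}\bigl((G,G',Z),(G,G',Z^\pm)\bigr)\le0.025.
\end{equation}

Let $A$ be the conditional law of $Z$ given $(G,G')$. Let $Q_i$ be the
generator acting on the $i$-th reward, and let $Q=\sum_iQ_i$. Both $Q$ and
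$\theta$ are determined by $(G,G')$, so $Z^\pm$ has conditional law
$Ae^{\theta Q}$. Markov kernels contract the $\ell_1$ norm, and therefore
\begin{equation}
\label{eq:semigroup}
\|Ae^{\theta Q}-A\|_1=\Bigl\|\int_0^\theta AQe^{sQ}\,ds\Bigr\|_1
\le\theta\|AQ\|_1.
\end{equation}

Split $\{1,\dots,k\}$ into at most $2k/b$ blocks of size at most $b$. We use two
conditional laws of $r_i$, both given $G$, $G'$ and $u_i$:
\begin{itemize}
\item $p_i^*$ also conditions on all the other test observations $z_{-i}$;
\item $\tilde p_i$ also conditions on the test observations outside the block
of $i$, and on those that precede $i$ within the block.
\end{itemize}
Each conditions on between $n+2k-b$ and $n+2k-1$ other observations. Write
$\bar w_i=\bar w(u_i)$. By \eqref{eq:entropy}, and by the Pinsker and
Cauchy--Schwarz inequalities,
\begin{equation}
\label{eq:errors}
\E\bigl[\bar w_i\KL(\tilde p_i\|p(\cdot\mid u_i))\bigr]\le\eta_1,\qquad
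\E\bigl[\bar w_i\|p_i^*-\tilde p_i\|_1\bigr]\le\sqrt{2\eta_2}.
\end{equation}

Apply Lemma~\ref{lem:flux} to $p(\cdot\mid u_i)$ and $\tilde p_i$ with
$c=\bar w_i$, and call the resulting function $\zeta_i$. At a test sample
$z_{1:k}$ we have
\[
A(z_{1:k})=A(z_{-i},u_i)\,p_i^*(r_i),\qquad
(AQ_i)(z_{1:k})=A(z_{-i},u_i)\,(p_i^*Q_i)(r_i).
\]
The lemma and \eqref{eq:errors} thus give
$\E\|AQ_i-A\zeta_i\|_1\le4\sqrt{2\eta_2}+8\eta_1$. Summing over $i$,
\begin{equation}
\label{eq:split}
\E\bigl[\theta\|AQ\|_1\bigr]
\le\E\Bigl[\theta\Bigl|\sum_{i=1}^k\zeta_i(r_i)\Bigr|\Bigr]
+\theta_0k\bigl(4\sqrt{2\eta_2}+8\eta_1\bigr).
\end{equation}

Fix a block $B$, and condition on $G$, $G'$ and the test observations outside
$B$. The variables $\zeta_i(r_i)$, $i\in B$, are then martingale differences,
because $\zeta_i$ has mean zero under $\tilde p_i$. Also
$\zeta_i(r_i)^2\le4g(z_i)$ by Jensen's inequality, and
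$\E[g(z_i)\mid P,G,G']=\gamma$. By \eqref{eq:theta},
\[
\E\Bigl[\theta^2\Bigl(\sum_{i\in B}\zeta_i(r_i)\Bigr)^2\Bigr]
\le4b\,\E[\theta^2\gamma]\le4b\,\theta_0^2L.
\]
Taking square roots and summing over blocks bounds the first term of
\eqref{eq:split} by $4\theta_0k\sqrt{L/b}$. Now
$\theta_0k=10^{-6}/\sqrt{d\epsilon}$ and $L/b\le10^8d\epsilon$. Together with
\eqref{eq:eta}, this yields
\[
\E\bigl[\theta\|AQ\|_1\bigr]\le10^{-6}\bigl(4\cdot10^4+4\sqrt{20}+32\bigr)<0.05.
\]
With \eqref{eq:semigroup}, this proves \eqref{eq:close}.

\emph{Step 4: using the interval.}
Compute $I$ on $G'$ and on a test sample, with independent seeds. Say that the
two sets \emph{agree} if they intersect and both have diameter at most
$\epsilon$. With test sample $Z$, both sets are narrow and contain $V_P$ with
probability at least $0.8$. By \eqref{eq:close}, the sets agree with
probability at least $0.775$ when the test sample is $Z^\pm$.

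Validity in all environments implies that $V_P\in I(G')$ and
$V_{P^\pm}\in I(Z^\pm)$ with probability at least $0.9$. If the sets also agree,
then $|V_{P^\pm}-V_P|\le2\epsilon$. Hence
$\Pr(|V_{P^\pm}-V_P|>2\epsilon)\le0.325$ for each sign, and \eqref{eq:shift}
gives $\Pr(\theta\gamma>8\epsilon)\le0.65$.

By Markov's inequality, $\hat\gamma\le L+10\gamma$ with probability at least
$0.9$. On that event, $\gamma>L$ implies
$\theta\gamma>100\epsilon/11>8\epsilon$. We conclude that
$\Pr(\gamma>L)\le0.75$.

\emph{Step 5: removing the prior.}
Let $q(u)$ be the mean of $p(\cdot\mid u)$, rounded to a fixed finite grid in
$[0,1]$ with error at most $\sqrt L/\omega$. By the Jensen and Minkowski
inequalities,
\[
\E_P[\bar w^2(r-q)^2]\le(\sqrt\gamma+\sqrt L)^2.
\]
So for every finitely supported prior, some map from $N$ observations to
grid-valued predictors has loss at most $4L$ with probability at least $1/4$.

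There are finitely many such maps. For each finite subclass of $\cP$, von
Neumann's minimax theorem gives a mixture of maps that succeeds with
probability at least $1/4$ on every member. The mixtures that do so for a given
$P$ form a closed subset of a simplex. These sets have the finite intersection
property, so one mixture works for all $P\in\cP$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Part (a).}
Use the class of Section~\ref{sec:construction} with
\begin{equation}
\label{eq:params}
S=\max\Bigl\{2,\Bigl\lceil\frac1{d\epsilon^2}\Bigr\rceil\Bigr\},\qquad
t=\Bigl\lfloor\frac{W}{10^7\epsilon^2}\Bigr\rfloor.
\end{equation}
For $m=1$ we have $\beta<6$, so Theorem~\ref{thm:lower} applies with
$\Delta=4.2\epsilon$. Apply it to the wealth processes stopped on first
exceeding $1/\alpha$. For every betting CS, some $P_M$ then has
$|C_t|>4\epsilon$ with probability at least $0.7$. Betting CSs are nested, so
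the same holds at all earlier times. Thus
$T^{\bet}(\cP,4\epsilon)\ge10^{-7}W/\epsilon^2$.

On the other hand, Theorem~\ref{thm:check} gives
\[
T(\cP,\epsilon)\le
\Bigl\lceil W\max\bigl\{264/\epsilon,\sqrt{264S/\epsilon}\bigr\}\Bigr\rceil
=O\Bigl(\frac{W}{\Gamma\epsilon^2}\Bigr).
\]

\emph{Part (b).}
Consider the strategy of Section~\ref{sec:bets}. The scores are at least
$-\omega$, and $\lambda(\omega+1)\le1/2$, so all factors in
\eqref{eq:products} are at least $1/2$. In every environment,
\[
\E_P[Y^q]=\E_P[\bar wr]\le V_P,\qquad
\E_P[\tilde Y^q]=\E_P[\bar w(1-r)]\le1-V_P.
\]
So this is a betting strategy.

Let $P\in\cP$. Except with probability $(3/4)^{20}<0.01$, one of the twenty
predictors has loss at most $4L$. Condition on the training phase and fix such
a $q$. Put $v_0=\E_P[\bar wr]-\epsilon/2$ and $X=Y^q-v_0$. Then
$\E[X]=\epsilon/2$. Decomposing the variance given $x$ and using
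Lemma~\ref{lem:twopoint},
\[
\E[X^2]\le\E_P[\bar w^2(r-q)^2]+40k\epsilon^2+\epsilon^2/4\le5L.
\]
Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,
\[
\E\bigl[(1+\lambda X)^{-1}\bigr]\le1-\frac{\lambda\epsilon}2+10\lambda^2L
=1-\frac{\epsilon^2}{160L}.
\]
Let $t=20N+\lceil2000L/\epsilon^2\rceil=O(k\Gamma)$. By Markov's inequality
applied to its reciprocal, the first product in \eqref{eq:products} at $v_0$ is
at most $800$ with probability at most $800e^{-12.5}<0.01$. This product is
nonincreasing in $v$. So outside that event, $K_t(v)>20$ for all
$v\in[0,1]$ with $v\le v_0$.

In the same way, the second product excludes every
$v\ge1-\E_P[\bar w(1-r)]+\epsilon/2$, except with probability $0.01$. With
probability at least $0.97$, therefore,
\[
|C_t|\le1-\E_P[\bar w]+\epsilon\le4\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Take $S$ from \eqref{eq:params} and any integer
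$W\ge1280|\cB|^2/\epsilon^2$. The context set is now $\cB$, and the actions are
$\top$ and $\bot$. The policy $\pi$ always plays $\top$, and $h$ plays $\top$
with probability $1/W$. In the class, contexts are uniform, $\top$ pays
\eqref{eq:reward}, and $\bot$ pays $0$.

The proof of Theorem~\ref{thm:lower} carries over. One defines the spaces $U_j$
from the $\top$-rounds only, and lets the context of such a round play the role
of the action. The contexts of the other rounds are independent of $M$ and do
not affect the argument. This gives the lower bound.

For the upper bound, let $\delta'_t$ be $\delta_t$ with $2W$ in place of $W$.
Let $t$ be the first time with $\delta'_t\le\epsilon/4$, so that $t\ge W$ and
$t=O(W/(\Gamma\epsilon^2))$. Let $\hat D$ be the empirical distribution of the
first $t$ contexts. At time $t$, report
$[\frac12-\frac\epsilon2,\frac12+\frac\epsilon2]$ if no two $\top$-rounds
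conflict and $\bigl||\cB|\hat D(x)-1\bigr|\le\epsilon/8$ for all $x$. Report
$[0,1]$ otherwise, and at all other times.

For every $D$, Chebyshev's inequality gives
\[
\Pr\bigl(\exists x:|\cB|\,|\hat D(x)-D(x)|>\epsilon/8\bigr)
\le\frac{64|\cB|^2}{t\epsilon^2}\le0.05.
\]
This proves the width requirement on the class. It also proves validity when
$\bigl||\cB|D(x)-1\bigr|>\epsilon/4$ for some $x$.

In the remaining case, $V_P$ is within $\epsilon/4$ of the value $V'$ obtained
with the same rewards and uniform contexts. An error is then possible only if
$|V'-1/2|>\epsilon/4\ge\delta'_t$. For the analysis, retain each $\top$-round
with context $x$ independently with probability $1/(2|\cB|D(x))\le1$. The
retained rounds are distributed as the non-default rounds of
Section~\ref{sec:construction}, with $2W$ in place of $W$, in an environment of
value $V'$. By \eqref{eq:noconflict} they contain a conflict with probability
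at least $0.95$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gate}}

\begin{proof}
Use the class from Theorem~\ref{thm:main}(a), but give $\bot$ a Bernoulli
reward with mean $\frac12-\epsilon$. In any environment where $\bot$ has mean
reward $\mu$, the advantage of $\pi$ over $h$ is $(1-1/W)(V_P-\mu)$. On the
class this is at least $\epsilon/2$.

For the lower bound, repeat the proof of Theorem~\ref{thm:lower} with $m=1$,
$\Delta=\epsilon$ and $t$ from \eqref{eq:params}. In each environment
$(1+\xi)\bar P$ that follows a good history, the two policies have equal value.
The environments with this property form a convex set with a full-support
member, so \eqref{eq:onestep} holds for the stopped wealth of a betting gate.
By \eqref{eq:quarter}, the gate deploys by time $t$ with probability at most
$1/4$ on average over $M$, and hence for some $M$.

For the upper bound, take the least $t\ge360/\epsilon^2$ with
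$\delta_t\le\epsilon/3$. It satisfies $t=O((1+W/\Gamma)/\epsilon^2)$. Let
\[
\hat\mu=\frac1{t(1-1/W)}\sum_{i=1}^tr_i\,\I[a_i=\bot].
\]
This estimate of $\mu$ is unbiased with variance at most $2/t$, so
$\Pr(|\hat\mu-\mu|\ge\epsilon/3)\le0.05$. Deploy at time $t$ if there is no
conflict and $\hat\mu\le\frac12-\frac{2\epsilon}3$. On the class this happens
with probability at least $0.95$.

If $V_P\le\mu$, then $V_P<\frac12-\frac\epsilon3$ or
$\mu\ge\frac12-\frac\epsilon3$. In the first case \eqref{eq:noconflict} bounds
the probability of deployment by $0.05$. In the second case the bound on
$\hat\mu$ does so.
\end{proof}

\end{document}
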